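\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\veps}{\varepsilon}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Hd}{\mathcal{H}^{d-1}}
\newcommand{\fr}{\mathsf{f}}
\DeclareMathOperator{\cut}{Cut}
\DeclareMathOperator{\bal}{Bal}
\DeclareMathOperator{\per}{Per}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\title[Graph cuts below the interpoint distance]{Consistency of Cheeger and Ratio Graph Cuts below the Interpoint Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
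\keywords{data clustering, balanced cut, consistency, Gaussian kernel, surface tension}
\subjclass{62H30, 62G20, 49J55, 60D05, 60K35}

\begin{document}

\begin{abstract}
We determine how fast the bandwidth $\veps_n$ of a similarity graph on $n$ random points in $\R^d$ may shrink if its optimal balanced cuts are to converge to a continuum partition. Earlier consistency theorems assume $n\veps_n^d\gg\log n$. We replace this assumption by a condition on the weight of a single edge, the longest edge of the minimal spanning tree, and show that the condition is sharp. It can hold while $n\veps_n^d\to0$. For the Gaussian kernel and uniform data, the threshold for two-way cuts is an explicit constant times $(\log n)^{1-d/2}$. For kernels with a tail $t^{-\alpha}$ there is no threshold, and when $n\veps_n^d\to0$ the limiting perimeter is weighted by $\rho^{(d-1+\alpha)/d}$ instead of $\rho^2$, where $\rho$ is the density. The convergence results hold almost surely, on the whole graph, for two-way and multiway cuts.
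\end{abstract}

\maketitle

\section{Introduction}

A common way to cluster a data cloud is to turn it into a weighted graph and to look for a partition that cuts little weight while keeping the parts comparable in size. The Cheeger cut and the ratio cut are the standard objectives of this kind. When the data are $n$ independent samples from a density $\rho$ on a domain $D\subset\R^d$, such a method is called consistent if its optimal partitions approach an optimal partition of $D$ as $n$ grows.

Whether this happens depends on the bandwidth $\veps_n$ used in the weights, and it is convenient to measure the bandwidth by
\[ k_n:=n\veps_n^d . \]
For a compactly supported kernel the graph is disconnected unless $k_n$ is at least of order $\log n$, and the known consistency theorems stop there. The Gaussian kernel, however, always gives a connected graph. We show that for this and other positive kernels, consistency persists much further. It can hold when $k_n\to0$, that is, when most points have no other point within distance $\veps_n$.

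\medskip
\textbf{Background on consistency of graph cuts and related problems.}
Garc\'ia Trillos, Slep\v{c}ev, von Brecht, Laurent and Bresson \cite{GSBLB}, building on \cite{GS16}, proved consistency of two-way and multiway cuts for $k_n\gg\log n$ when $d\ge3$ and for $k_n\gg(\log n)^{3/2}$ when $d=2$. M\"uller and Penrose \cite{MP} reached $k_n\gg\log n$ for two-way cuts in every dimension $d\geq 2$. Rates of convergence within this range were found by Garc\'ia Trillos, Murray and Thorpe \cite{GMT}.

The closest work below that range is by Caputo and Faggionato \cite{CF}, who consider the weights $e^{-|x-y|^p}$ on point processes of fixed intensity. They bound the Cheeger constant from below, up to a constant factor, when $p<d$, and they show that isolated regions cause a transition at $p=d$. The same mechanism produces our threshold. Limits of cut problems in a fixed random medium are known for percolation clusters \cite{BLPR,Gold}, for random capacities on a lattice \cite{CT}, and for planar Poisson sets \cite{BP}. When $k_n\to0$ the medium is not fixed: for the Gaussian kernel it degenerates as the sample grows. A related degeneration is studied for conductivities in connection with Mott's law \cite{Fag}.

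Our analysis of the surface tension uses an idea from the study of maximal flows by Kesten \cite{Kes}, Zhang \cite{Zha}, and Rossignol and Th\'eret \cite{RT}. One counts the possible traces of a cut on the walls of a cylinder, and then joins reflected copies of the best trace.

\subsection{Graph partitioning}
Let $X_n=\{\mathbf x_1,\dots,\mathbf x_n\}$ be the sample and let $\eta$ be a kernel. For $Y\subset X_n$ put $|Y|=\#Y/n$, $Y^c=X_n\setminus Y$, and
\[ \cut(Y)=\sum_{x\in Y}\sum_{y\in Y^c}\eta\Big(\frac{|x-y|}{\veps_n}\Big). \]
Let $\bal(t)=\min(t,1-t)$ for the Cheeger cut and $\bal(t)=2t(1-t)$ for the ratio cut. The two-way problem and the multiway problem with a fixed number $R$ of classes are
\begin{equation}\label{eq:graph}
\min_{\emptyset\ne Y\subsetneq X_n}\frac{\cut(Y)}{\bal(|Y|)}
\qquad\text{and}\qquad
\min_{(Y_1,\dots,Y_R)}\ \sum_{i=1}^R\frac{\cut(Y_i)}{|Y_i|}.
\end{equation}
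The second minimum is over partitions of $X_n$ into nonempty sets.

\subsection{Continuum partitioning}
Let $d\nu=\rho\,dx$. Given a continuous weight $\Psi$ on $D$, bounded above and away from zero, put $\per_\Psi(A)=\int_{\partial^*A\cap D}\Psi\,d\Hd$ for sets $A$ of finite perimeter in $D$, where $\partial^*A$ is the reduced boundary. The counterparts of \eqref{eq:graph} are
\begin{equation}\label{eq:cont}
\min_{0<\nu(A)<1}\frac{\per_\Psi(A)}{\bal(\nu(A))}
\qquad\text{and}\qquad
\min_{(A_1,\dots,A_R)}\ \sum_{i=1}^R\frac{\per_\Psi(A_i)}{\nu(A_i)},
\end{equation}
the second over partitions of $D$ into sets of positive measure. In \cite{GSBLB,MP} the weight is $\Psi=\rho^2$.

\subsection{Consistency at small bandwidths}
Let $M_n$ be the least $r$ such that joining all sample points at distance at most $r$ gives a connected graph. It is the length of the longest edge of the minimal spanning tree. Define $\gamma_n$ by
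\begin{equation}\label{eq:gamma}
\eta(M_n/\veps_n)=n^{-\gamma_n}\,\eta(n^{-1/d}/\veps_n),
\end{equation}
with $\gamma_n=\infty$ if the left side vanishes. Thus $\gamma_n$ compares the weight of that edge with the weight of an edge between typical neighbors.

\medskip
\textbf{Informal statement of the main results.}
\emph{Let $\rho$ be constant, let $\log\eta$ be a finite concave function of $\log t$, and let $\veps_n\to0$ at any rate. Optimal two-way cuts converge to optimal continuum cuts if $\limsup\gamma_n<1/d$. They split off only $o(n)$ points if $\liminf\gamma_n>1/d$. For the Gaussian kernel on a smooth domain the change occurs at}
\begin{equation}\label{eq:gauss}
n\veps_n^d=\frac{2(d-1)\,d^{\,d/2-1}\vol(D)}{\omega_d}\,(\log n)^{1-d/2},
\end{equation}
\emph{where $\omega_d$ is the volume of the unit ball. For power-law kernels, convergence holds for every sequence $\veps_n\to0$. It extends to nonconstant densities, with a weight $\Psi$ that depends on $\lim k_n\in[0,\infty]$.}

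\begin{remark}
The arguments of \cite{GSBLB,MP} replace sums over edges by integrals, which requires many points within one bandwidth. When $k_n\to0$ an optimal interface instead bends around the short edges, and its cost is given by a cell problem. For the Gaussian kernel the weights of typical edges then differ by unbounded factors. We therefore need homogenization with an error that is a power of $n$ and depends only polynomially on these factors.
\end{remark}

\subsection{Outline}
Section \ref{sec:prelim} collects the tools for comparing discrete and continuum partitions, and Section \ref{sec:main} states the results. Section \ref{sec:geom} describes the sample at the scale of the interpoint distance. The cell problem is treated in Section \ref{sec:cell}. We prove consistency in Section \ref{sec:proof} and the negative results in Section \ref{sec:sharp}.

\section{From discrete to continuum}\label{sec:prelim}

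Throughout, $d\ge2$ and $D\subset\R^d$ is open, bounded and connected, with Lipschitz boundary. The density $\rho$ is continuous on $D$, with $\rho_-:=\inf\rho>0$ and $\rho_+:=\sup\rho<\infty$. The points $\mathbf x_1,\mathbf x_2,\dots$ are independent with law $\nu$. We write
\[ L=n^{1/d},\qquad s_n=L\veps_n=k_n^{1/d},\qquad m_n=LM_n . \]
An event depending on a large parameter holds \emph{with overwhelming probability} (w.o.p.) if the probability that it fails decays faster than every power of that parameter, uniformly in the other parameters. Polynomially many such events may be intersected. If the parameter is $n$, then almost surely the event holds for all large $n$.

By \cite{GS15}, almost surely there are maps $T_n:D\to X_n$ that push $\nu$ forward to the empirical measure and satisfy $\|T_n-\mathrm{Id}\|_\infty\le C(\log n)^{3/4}/L$ for large $n$. Sets $Y_n\subset X_n$ converge to $A\subset D$ \emph{in the $TL^1$ sense} if $\one_{Y_n}\circ T_n\to\one_A$ in $L^1(D)$. Partitions converge if their classes do, after relabeling. This is the notion used in \cite{GSBLB}, and it implies $|Y_n|\to\nu(A)$.

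Stopping the sequence $(L\mathbf x_j)$ after Poisson numbers of terms gives Poisson processes $P^-\subset P^+$ on $LD$ with intensities $(1\mp n^{-1/3})\rho(\cdot/L)$, such that $P^+\setminus P^-$ is independent of $P^-$ and
\begin{equation}\label{eq:sandwich}
P^-\subset LX_n\subset P^+\qquad\text{w.o.p.}
\end{equation}

\begin{lemma}\label{lem:m}
Almost surely, $c(\log n)^{1/d}\le m_n\le C(\log n)^{1/d}$ for large $n$.
\end{lemma}

\begin{proof}
A union bound shows that eventually every ball of radius $C(\log n)^{1/d}$ centered in $LD$ meets $LX_n$. Since $D$ is connected, this gives the upper bound. For the lower bound take $n^{3/4}$ disjoint balls in $LD$ of radius $1+c(\log n)^{1/d}$, with $c$ small. Consider the event that a ball contains exactly one point of $P^+$, and that this point belongs to $P^-$ and is within distance one of the center. These events are independent and each has probability at least $n^{-1/2}$. So w.o.p.\ one of them occurs, and we apply \eqref{eq:sandwich}.
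\end{proof}

A partition $(A_1,\dots,A_R)$ of $\R^d$ is \emph{polyhedral} if $\bigcup_i\partial A_i$ is a finite union of $(d-1)$-simplices. The following is the density theorem of Braides, Conti and Garroni \cite{BCG}, applied after extending the partition across $\partial D$ without creating an interface on $\partial D$.

\begin{proposition}\label{prop:poly}
For every partition $(A_i)$ of $D$ into sets of finite perimeter there are polyhedral partitions $(A_i^j)$ such that, for each $i$, as $j\to\infty$,
\[ \one_{A_i^j}\to\one_{A_i}\text{ in }L^1(D),\qquad \per_\Psi(A_i^j)\to\per_\Psi(A_i),\qquad \Hd(\partial A_i^j\cap\partial D)\to0 . \]
\end{proposition}

\section{Assumptions and statements of main results}\label{sec:main}

As in \cite{GSBLB}, the kernel $\eta:[0,\infty)\to[0,\infty)$ always satisfies
\begin{itemize}
\item[\textbf{(K1)}] $\eta$ is positive and continuous at $0$;
\item[\textbf{(K2)}] $\eta$ is non-increasing;
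\item[\textbf{(K3)}] $\sigma_\eta:=\int_{\R^d}\eta(|x|)\,|x_1|\,dx<\infty$.
\end{itemize}
For small bandwidths we also use
\begin{itemize}
\item[\textbf{(K4)}] $\eta>0$ everywhere, and $t\mapsto\log\eta(e^t)$ is concave.
\end{itemize}
Under (K4) the slope of this function decreases to a limit $-\alpha$, and (K3) forces $d+1<\alpha\le\infty$. Examples are $e^{-t^p}$ with $p>0$, for which $\alpha=\infty$, and $(1+t^2)^{-\alpha/2}$.

A \emph{labeling} of a finite set $P\subset\R^d$ is a map $u:P\to\{0,1\}$. An \emph{edge} is a pair of points of $P$, and it is \emph{cut} if their labels differ. For $w:(0,\infty)\to[0,\infty)$, let $\cut_w(u)$ be the sum of $w(|x-y|)$ over the cut edges. Now let $P$ be a Poisson process of intensity $\lambda$ in $Q_h=[-h/2,h/2]^d$, and put
\[ \Xi_h=h^{1-d}\min\big\{\cut_w(u):\ u(x)=\one_{\{x_d>0\}}\text{ whenever }|x_d|>h/4\big\}. \]
The \emph{surface tension} $\tau(w,\lambda)$ is the limit in probability of $\Xi_h$ as $h\to\infty$. We show in Section \ref{sec:cell} that it exists and is positive for the weights used below. Under (K4) we write $\varphi(k)=\tau(\eta,k)$.

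\begin{theorem}[Consistency of cuts]\label{main}
Let $\veps_n\to0$. Assume that one of the following holds, and define $a_n$ and $\Psi$ accordingly.
\begin{itemize}
\item[(a)] $k_n\to\infty$. Put $a_n=\frac12\sigma_\eta n^2\veps_n^{d+1}$ and $\Psi=\rho^2$.
\item[(b)] {\rm(K4)} holds and $k_n\to k\in(0,\infty)$. Put $a_n=\veps_n^{1-d}$ and $\Psi=\varphi(k\rho)$.
\item[(c)] {\rm(K4)} holds with $\alpha<\infty$, and $k_n\to0$. Put
\[ a_n=\tau(r^{-\alpha},1)\,n^{1-1/d}\,\eta(k_n^{-1/d})\qquad\text{and}\qquad\Psi=\rho^{(d-1+\alpha)/d}. \]
\item[(d)] {\rm(K4)} holds, $\rho$ is constant, and $k_n$ is arbitrary. Put $a_n=\veps_n^{1-d}\varphi(k_n\rho)$ and $\Psi=1$.
\end{itemize}
Let $\mathcal C_n$ be one of the minima in \eqref{eq:graph} and $\mathcal C$ the corresponding minimum in \eqref{eq:cont}. Then, almost surely on the event
\begin{equation}\label{eq:cond}
\limsup_{n\to\infty}\gamma_n<\frac1d,
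\end{equation}
we have $\mathcal C_n/a_n\to\mathcal C$, and every subsequence of optimal graph partitions has a further subsequence converging in the $TL^1$ sense to an optimal continuum partition. If the latter is unique up to relabeling, the whole sequence converges.
\end{theorem}

If $k_n\gg\log n$, then $\gamma_n\to0$ by Lemma \ref{lem:m} and (K1). So case (a) contains the consistency theorems of \cite{GSBLB}. The factor $\frac12$ in $a_n$, as in \cite{MP}, appears because each cut edge is counted once. The next theorem shows that the constant $1/d$ cannot be increased.

\begin{theorem}[Failure of consistency]\label{fail}
Assume {\rm(K4)}. Almost surely on the event $\liminf\gamma_n>1/d$, optimal two-way cuts $Y_n$ satisfy $\min(|Y_n|,|Y_n^c|)\to0$.
\end{theorem}

\begin{corollary}\label{cor}
{\rm(i)} If {\rm(K4)} holds with $\alpha<\infty$, then \eqref{eq:cond} holds almost surely for every sequence $\veps_n$.

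{\rm(ii)} Let $\eta(t)=e^{-t^p}$, let $\partial D$ be smooth and let $\rho$ be constant. Put
\[ k_n^*=\frac{2(d-1)\vol(D)}{d\,\omega_d}\,d^{\,d/p}(\log n)^{1-d/p}. \]
If $\veps_n\to0$ and $\liminf k_n/k_n^*>1$, the conclusions of Theorem \ref{main} hold almost surely. If $\limsup k_n/k_n^*<1$, the conclusion of Theorem \ref{fail} holds almost surely.
\end{corollary}

\begin{proof}
In (i), eventually $0\le\gamma_n\le\alpha\log m_n/\log n$, which tends to $0$ by Lemma \ref{lem:m}. In (ii), Penrose's strong law \cite{Pen} states that $n\omega_dM_n^d/\log n\to2(1-1/d)\vol(D)$ almost surely. Hence
\[ \gamma_n=\frac{m_n^p-1}{s_n^p\log n}=\frac{1+o(1)}{d}\Big(\frac{k_n^*}{k_n}\Big)^{p/d}.\qedhere \]
\end{proof}

The choice $p=2$ gives \eqref{eq:gauss}. Our last result shows that (d) does not extend to general densities.

\begin{proposition}\label{prop:nonunif}
Let $\eta(t)=e^{-t^p}$ and $k_n\to0$. Suppose that $\{\rho>\rho_-\}$ is connected and has full measure in $D$. Then, almost surely on the event \eqref{eq:cond}, optimal two-way cuts satisfy $\min(|Y_n|,|Y_n^c|)\to0$.
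\end{proposition}

\begin{remark}
We do not treat the critical window $\gamma_n\to1/d$, and the two negative results concern two-way cuts only.
\end{remark}

\section{Geometry of the point cloud}\label{sec:geom}

Put $\lambda_0=\frac12\min(\rho_-,1)$ and $\lambda_1=2\max(\rho_+,1)$. Let $\ell$ be a large integer and let $b=(\log\ell)^2$. We consider pairs $(\Omega,P)$ of two kinds:
\begin{itemize}
\item $\Omega$ is a closed box with sides between $\ell$ and a fixed power of $\ell$, and $P$ is a Poisson process in $\Omega$ of intensity $\lambda\in[\lambda_0,\lambda_1]$;
\item $\Omega=LD$ and $P=LX_n$, with $\ell=\lfloor L^{1/(2d+2)}\rfloor$.
\end{itemize}
An \emph{$r$-path} is a sequence in $P$ with steps of length at most $r$. These paths divide $P$ into \emph{$r$-components}. A component is \emph{large} if its diameter is at least $b$.

\subsection{Connectivity at all radii}

\begin{lemma}\label{lem:reg}
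There are constants $0<r_1<1<r_0$ and $C_1$, depending only on $D$ and $\rho$, such that w.o.p.\ $P$ is \emph{regular}, in the following sense.
\begin{itemize}
\item[(R1)] Every ball of radius $\sqrt d$ contains at most $b$ points.
\item[(R2)] No $r_1$-component is large.
\item[(R3)] Every point of $\Omega$ is within distance $b$ of a large $r_0$-component.
\item[(R4)] For every $r\ge r_0$, if $x,y$ lie in large $r$-components and $|x-y|\le3b$, then an $r$-path in $B(x,C_1b)$ joins them.
\end{itemize}
\end{lemma}

\begin{proof}
Property (R1) follows from a union bound. The expected number of self-avoiding $r_1$-paths with $j$ steps is at most $\lambda_1\vol(\Omega)(\lambda_1\omega_dr_1^d)^j$. Taking $\lambda_1\omega_dr_1^d\le\frac12$ and $j=\lceil b\rceil$ gives (R2).

Fix a point $z$ of a $1$-net of $\Omega$ of polynomial size. By flattening the boundary, we find a closed cube $Q$ of side $20Kb$ and a volume-preserving $K$-bi-Lipschitz map $\Phi:Q\to\overline\Omega$ whose image contains $\Omega\cap B(z,10b)$. Here $K\geq1$ depends only on $D$. Divide $Q$ into $j^d$ closed cells of side $a=20Kb/j$, and divide each cell into $K_1^d$ subcells, where $K_1=\lceil8\sqrt dK^2\rceil$. Call a cell \emph{bad} if the image of one of its subcells misses $P$. Let $F$ be the union of the bad cells.

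Any $i$ given cells are all bad with probability at most $(K_1^de^{-\lambda_0(a/K_1)^d})^i$. Choose $r_0>1$ so that this is at most $(3^{-d}e^{-a})^i$ for $a\ge r_0$. Put $b'=b/(4\sqrt dK)$. A component of $F$ of diameter at least $b'$ contains a chain of $i=\lceil b'/(\sqrt d\,a)\rceil$ distinct touching bad cells. There are at most $j^d3^{di}$ chains, so this has probability at most $j^de^{-b'/\sqrt d}$. Thus w.o.p., for all $z$ and all $j$ with $a\ge r_0$, every component of $F$ has diameter less than $b'$.

We claim that some component $G$ of $Q\setminus F$ meets every connected subset of $Q$ of diameter greater than $b/(4K)$. Each component $F_i$ of $F$ lies in a box with sides less than $b'$, whose complement in $Q$ is connected. Let $G_i$ be the component of $Q\setminus F_i$ containing that complement. Then $\hat F_i=Q\setminus G_i$ is closed and connected, and has diameter at most $b/(4K)$. If $F_{i'}\subset\hat F_i$, then $G_i\subset G_{i'}$. If $F_{i'}\subset G_i$ and $F_i\subset G_{i'}$, then $\hat F_i\subset G_{i'}$. So the sets $\hat F_i$ are nested or disjoint, and a connected set that misses $\bigcap_iG_i$ lies in one of them. Moreover, $\bigcap_iG_i$ lies in one component of $Q\setminus F$, by the Phragm\'en--Brouwer property of the cube \cite[Chapter II]{Wil}: if none of finitely many disjoint closed sets separates two points, then neither does their union. This proves the claim.

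For $r>3b$, (R4) is trivial. For $r_0\le r\le3b$ take $j=\lfloor10b/r\rfloor$, so that $2Kr\le a\le4Kr$. Let $\mathcal K$ be the set of points of $P$ in images of cells meeting $G$. These cells are not bad, and points in images of touching subcells are within distance $r$. Hence any two points of $\mathcal K$ are joined by an $r$-path in $\Phi(Q)$.

Let $x,y$ be as in (R4), with $|x-z|\le1$. From each of them an $r$-path travels a distance of at least $b/2$ inside $B(z,10b)$. The cells that it visits form a connected set of diameter at least $b/(2K)$, so the path meets $\mathcal K$. This gives (R4). Finally take $r=r_0$, and apply the claim to the intersections of $Q$ with balls of radius $b/(3K)$. Every point of $\Phi(Q)$ is then within distance $b$ of $\mathcal K$. In particular $\mathcal K$ has diameter at least $b$, and (R3) follows.
\end{proof}

For the rest of this section $P$ is regular. The \emph{backbone} is the union of the large $r_0$-components. For $x\in P$ let $r(x)$ be the least $r\ge r_0$ for which the $r$-component of $x$ is large. By (R3), $r(x)\le b$.

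Given a labeling $u$ and $z\in\Omega$, let $\bar u(z)$ be the label of the backbone point nearest to $z$, with ties broken in a fixed order. Let $\mathcal N_r(u)$ be the number of cut edges of length at most $r$. Let $E$ be the set of endpoints of cut edges of length at most $r_0$, and let $O=\{x\in P:u(x)\ne\bar u(x)\}$. Put $C_2=C_1+1$.

\begin{lemma}\label{lem:coarse}
{\rm(i)} If $z,z'\in\Omega$, $|z-z'|\le b$ and $\dist(z,E)>C_2b$, then $\bar u(z)=\bar u(z')$.

{\rm(ii)} If $x\in O$, then $r(x)>r_0$, and $B(x,C_1b)$ contains a cut edge of length at most $r(x)$. Consequently, for $r\ge r_0$ and non-increasing $w$,
\begin{equation}\label{eq:O}
\#O\le\#\{x:r(x)>r\}+Cb^{d+1}\mathcal N_r(u),\qquad \sum_{x\in O}w(r(x))\le Cb^{d+1}\cut_w(u).
\end{equation}
\end{lemma}

\begin{proof}
In (i), the two nearest backbone points are joined by an $r_0$-path in $B(z,C_2b)$, by (R3) and (R4). No edge of this path is cut. In (ii), $x$ is not in the backbone, and (R4) joins it by an $r(x)$-path to its nearest backbone point, which has the other label. By (R1), a given edge serves at most $Cb^{d+1}$ points $x$.
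\end{proof}

\subsection{Modifying a labeling}
Fix $\delta\in(0,1)$. For $\Lambda\ge2$ let $\W(\Lambda)$ be the class of non-increasing $w:(0,\infty)\to[0,\infty)$ such that
\begin{equation}\label{eq:W}
w(r_0)\ge\Lambda^{-1},\qquad w(r_1)\le\Lambda,\qquad w(t)\le\Lambda\,(r/t)^{d+1+\delta}\,w(r)\quad\text{for }t\ge r\ge r_1 .
\end{equation}
Let $w\in\W(\Lambda)$, and note that $\#E\le2\Lambda\cut_w(u)$. Until the end of Section \ref{sec:cell}, constants depend only on $D,\rho,\delta$. The symbol $\Theta$ denotes a quantity of the form $C(\Lambda b)^C$, which may change from line to line.

The first lemma makes a labeling locally constant away from $E$ at a small relative cost. It uses no lower bound on $w$ beyond $r_0$.

\begin{lemma}\label{lem:clean}
Let $\Omega$ be a box and let $T\ge b^2$. For every labeling $u$ there is a labeling $u'$ with $\cut_w(u')\le(1+\Theta/T)\cut_w(u)$ and $u'(x)=\bar u(x)$ whenever $\dist(x,E)>3T$.
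\end{lemma}

\begin{proof}
If $E$ is empty, then $\bar u$ is constant and we take $u'=\bar u$. Assume that it is not. Borrowing a term from invasion percolation, define the \emph{pond} $\Pi(x)$ to be $\{x\}$ if $r(x)=r_0$. Otherwise let it be the set of points reached from $x$ by steps strictly shorter than $r(x)$. Ponds have diameter less than $b$. They partition $P$, since $r(\cdot)$ is constant on each of them. If $x\in O$ and $y\notin\Pi(x)$, then $|x-y|\ge r(x)$.

Put $\pi(x)=\dist(\Pi(x),E)$ and choose $t$ uniformly in $[T,2T]$. Let $u_t=u$ where $\pi\le t$, and $u_t=\bar u$ elsewhere. Suppose that an edge is cut by $u_t$ but not by $u$. Then exactly one endpoint $x$ has changed its label, so $x\in O$ and $\pi(x)>t$. The other endpoint $y$ satisfies either $\pi(y)\le t$ or $\bar u(y)\ne\bar u(x)$.

The event $\pi(y)\le t<\pi(x)$ has probability at most $(|x-y|+b)/T$. The second alternative forces $|x-y|>T/2$, by Lemma \ref{lem:coarse}(i) along the segment $[x,y]$. In both cases $y\notin\Pi(x)$. By \eqref{eq:W} and (R1), the expected increase of the cut is therefore at most
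\[ \frac2T\sum_{x\in O}\ \sum_{y:\,|x-y|\ge r(x)}w(|x-y|)\,(|x-y|+b)\le\frac\Theta T\sum_{x\in O}w(r(x)). \]
By \eqref{eq:O}, some $u_t$ has the required properties.
\end{proof}

The second lemma controls very long and very short edges. Put $\tilde w=\min(w,\Lambda^2b^{d+3})$, so that $\tilde w(t)\le\Theta(1+t)^{-d-1-\delta}$. A \emph{unit cube} will mean a closed cube of the integer lattice.

\begin{lemma}\label{lem:edges}
{\rm(i)} Consider any point set with at most $b$ points in each unit cube. The edges of length at least $J\ge0$ whose segments meet a given unit cube have total $\tilde w$-weight at most $\Theta(1+J)^{-\delta}$.

{\rm(ii)} Let $c_1,\dots,c_R>0$, with $b\ge C\max_ic_i/\min_ic_i$. Every $u:P\to\{1,\dots,R\}$ can be changed, only on $r_1$-components where it is not constant, into a map $u'$ with
\[ \sum_ic_i\cut_w(\one_{\{u'=i\}})\le\sum_ic_i\cut_{\tilde w}(\one_{\{u=i\}}). \]
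\end{lemma}

\begin{proof}
(i) For $v\in\mathbb Z^d$, at most $C(1+|v|)$ pairs of unit cubes $(q,q+v)$ have a convex hull that meets the given cube. Each pair contributes at most $\Theta(1+|v|)^{-d-1-\delta}$. Now sum over $|v|\ge J-\sqrt d$.

(ii) By (R1), (R2) and \eqref{eq:W}, the edges leaving an $r_1$-component have total weight at most $C\Lambda^2b^{d+2}$. An edge on which $w\ne\tilde w$ lies inside an $r_1$-component and has $\tilde w$-weight $\Lambda^2b^{d+3}$. If such an edge is cut, then making $u$ constant on its component lowers the right side. After finitely many steps $w=\tilde w$ on all cut edges.
\end{proof}

\section{Surface tension}\label{sec:cell}

A \emph{tube} of width $\ell$ and height $H$ is a box congruent to $[0,\ell]^{d-1}\times[0,H]$, where $H\ge2\ell$ is an integer. It has an \emph{end cube} of side $\ell$ at each end. A labeling of a point set in the tube is \emph{separating} if $E$ misses both end cubes, the backbone points in the lower one have label $0$, and those in the upper one have label $1$. Here $E$ and the backbone are computed from the points in the tube. Both can only shrink when points are deleted, so a separating labeling remains separating on any subset.

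A labeling of points in $Q_h$ is \emph{flat} if it equals $\one_{\{x_d>0\}}$ wherever $|x_d|>h^{\delta/4}$.

\begin{proposition}\label{prop:cell}
There are $\kappa>0$ and $C_0$ with the following property. Let $w\in\W(\Lambda)$ and $\lambda\in[\lambda_0,\lambda_1]$. Then $\tau=\tau(w,\lambda)$ exists and $\Lambda^{-C}\le\tau\le\Lambda^C$. For a Poisson process of intensity $\lambda$ and for $\ell,h\ge\Lambda^{C_0}$, the following hold w.o.p.\ in $\ell$ and in $h$, respectively.
\begin{itemize}
\item[(i)] In a given tube of width $\ell$ and height at most $\ell^{d+2}$, every separating labeling has $\cut_w(u)\ge(\tau-\ell^{-\kappa})\ell^{d-1}$.
\item[(ii)] Some flat labeling in $Q_h$ has $\cut_w(u)\le(\tau+h^{-\kappa})h^{d-1}$, and $|\Xi_h-\tau|\le h^{-\kappa}$.
\end{itemize}
\end{proposition}

\begin{proof}
Set
\[ \theta=\frac{\delta}{6(d+2)},\quad \chi=\frac{4d}{\delta},\quad T=\ell^\theta,\quad J=\lfloor\ell^{1/3}\rfloor,\quad N=\lceil\ell^{d-1+(d+1)\theta}\rceil . \]
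We take $\ell$ larger than a high power of $\Lambda$, so that each $\Theta$ below is at most $\ell^{\theta/4}$. Then
\begin{equation}\label{eq:par}
NJ^{-1/2}+NJ^{-\delta}\le C\ell^{d-1-\theta},\qquad (N+2)J+b\le\ell^d .
\end{equation}
Let $P'$ be the Poisson process with the points of every unit cube containing more than $b$ points deleted. Its restrictions to the unit cubes are independent, and its law is invariant under the lattice symmetries. In a region of polynomial size, w.o.p.\ nothing is deleted.

\textbf{Step 1: Boundary conditions.}
A \emph{pattern} on a lattice box assigns $0$, $1$ or a star to each unit cube, in such a way that no $0$-cube touches a $1$-cube. A labeling is \emph{compatible} with it if the two agree on the cubes without a star. The segment of every cut edge then meets a starred cube.

Consider boxes $U=[0,\ell']^{d-1}\times[0,H']$ with integers $\ell-2J^2\le\ell'\le\ell$ and $2J\le H'\le(N+2)J$. The \emph{rim} of $U$ consists of its $J$ outermost layers of unit cubes. A pattern on $U$ is \emph{admissible} if it is $0$ on the lowest $J$ layers, is $1$ on the highest $J$ layers, and has at most $N$ stars, of which at most $N/J$ lie in the rim. A \emph{frame} $\fr$ consists of such a box and the restriction of an admissible pattern to its rim.

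Let $Z_\fr$ be the minimum of $\cut_{\tilde w}$ over labelings of $P'\cap U$ compatible with some admissible pattern extending $\fr$. Put
\[ \zeta_\ell=\ell^{1-d}\min_\fr\E Z_\fr . \]
By Lemma \ref{lem:edges}(i), $Z_\fr\le\Theta N$. A single horizontal layer of stars is admissible, so $\zeta_\ell\le\Theta$.

The rim is connected. A frame is therefore determined by $\ell'$, $H'$, its stars, and its values on the cubes that touch a star. So there are at most $\exp(C(N/J)\log\ell)$ frames.

Fix $\fr$ and an optimal pattern and labeling. If the points in one unit cube $q$ are replaced, we may keep the pattern and label the new points compatibly. Then $Z_\fr$ increases by at most
\[ c_q=b^2\sum_{q'}\ \sup_{x\in q,\,y\in q'}\tilde w(|x-y|), \]
where $q'$ runs over the unit cubes for which the convex hull of $q\cup q'$ meets a starred cube. The count in Lemma \ref{lem:edges}(i) gives $c_q\le\Theta$ and $\sum_qc_q\le\Theta N$. Hence $\sum_qc_q^2\le\Theta N$.

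We use the following inequality \cite[Theorem 6.7, applied to $-Z$]{BLM}. Let $Z$ be a function of independent variables, and let $Z_q$ be its supremum over the $q$th variable. If $\sum_q(Z_q-Z)^2\le v$ always, then $\mathbb P(Z<\E Z-t)\le e^{-t^2/(2v)}$. We take $v=\Theta N$ and $t^2=vbN/J$. By a union bound and \eqref{eq:par}, w.o.p.
\begin{equation}\label{eq:frames}
Z_\fr\ge(\zeta_\ell-\Theta\ell^{-\theta})\,\ell^{d-1}
\end{equation}
for all frames and all their lattice translates in a given region of polynomial size.

\textbf{Step 2: Lower bound in tubes.}
Let $H\le\ell^{2\chi}$. We show that w.o.p.\ every separating labeling $u$ in $[0,\ell]^{d-1}\times[0,H]$ satisfies
\begin{equation}\label{eq:tube}
\cut_w(u)\ge(\zeta_\ell-\Theta\ell^{-\theta})\,\ell^{d-1}.
\end{equation}
Assume regularity and \eqref{eq:frames}. We may also assume $\cut_w(u)\le\zeta_\ell\ell^{d-1}$, so that $\#E\le\Theta\ell^{d-1}$. Put a star on each unit cube within distance $3T$ of $E$. This uses at most $\Theta T^d\ell^{d-1}\le N$ stars. By Lemma \ref{lem:coarse}(i), the values of $\bar u$ on the other cubes complete a pattern. The labeling $u'$ of Lemma \ref{lem:clean} is compatible with it.

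Slice the tube into horizontal slabs of height $J$, discarding the remainder. The pattern is constant on every slab without stars. Since $u$ is separating, the pattern is $0$ on the first slab and $1$ on the last. So there are a $0$-slab and a higher $1$-slab such that every slab between them contains a star. There are at most $N$ slabs between them.

Next, among the $J$ outermost lateral shells of thickness $J$, one contains at most $N/J$ stars. This shell and the two slabs delimit a translated box $U$ on which the pattern is admissible. Hence $\cut_w(u')\ge Z_\fr$ for a translated frame $\fr$, and \eqref{eq:tube} follows.

\textbf{Step 3: Upper bound by reflection.}
Let $\ell^\chi\le h\le\ell^{2\chi}$, and let $\fr$ attain $\zeta_\ell$. Tile $\R^{d-1}\times[0,H']$ with copies of $\fr$ by repeated reflection in the lateral faces. In each copy choose an optimal pattern and labeling. Use the value $0$ below this layer and $1$ above it. Because the rims are mirror images, the result is a pattern on $\R^d$ with a compatible labeling.

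A cut edge that is not contained in one copy either meets a starred cube of a rim, or meets another starred cube and has length at least $J$. By Lemma \ref{lem:edges}(i), these edges have $\tilde w$-weight at most $\Theta(N/J+NJ^{-\delta})$ per copy.

The number of copies meeting $Q_h$ is between $\ell^{\chi-1}$ and $(h/\ell'+2)^{d-1}$. Their internal cuts are independent copies of $Z_\fr\le\ell^d$. By Hoeffding's inequality, their average is w.o.p.\ at most $\E Z_\fr+1$. Restrict the labeling to $Q_h$ and apply Lemma \ref{lem:edges}(ii). In view of \eqref{eq:par} and $\ell^d\le h^{\delta/4}$, we obtain w.o.p.\ a flat labeling with
\begin{equation}\label{eq:flat}
\cut_w(u)\le(\zeta_\ell+\Theta\ell^{-\theta})\,h^{d-1}.
\end{equation}

\textbf{Step 4: Comparison of scales.}
The cube $Q_h$ contains $\lfloor h/\ell\rfloor^{d-1}$ non-overlapping vertical tubes of height $\lfloor h\rfloor$. A competitor for $\Xi_h$ is separating in each of them. So \eqref{eq:tube} and \eqref{eq:flat} give
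\[ |\Xi_h-\zeta_\ell|\le\ell^{-\theta/2}\quad\text{w.o.p.},\qquad\text{for each }h\in[\ell^\chi,\ell^{2\chi}]. \]
If $\ell\le\ell_1\le\ell^2$, then $h=\ell_1^\chi$ is allowed for both $\ell$ and $\ell_1$. Hence the deterministic numbers $\zeta_\ell$ and $\zeta_{\ell_1}$ differ by at most $2\ell^{-\theta/2}$. Summing along $\ell,\ell^2,\ell^4,\dots$ shows that $\zeta_\ell$ has a limit $\tau$, with $|\zeta_\ell-\tau|\le C\ell^{-\theta/2}$. Now (i) follows from \eqref{eq:tube} and the invariance of the Poisson process under rigid motions. Statement (ii) follows on taking $\ell=\lfloor h^{1/\chi}\rfloor$.

Taking $\ell$ to be a fixed power of $\Lambda$ gives $\tau\le\Lambda^C$. For the lower bound, use regularity in $Q_h$ with $\ell=\lfloor h\rfloor$. For any competitor for $\Xi_h$, the function $\bar u$ changes value along every vertical line. Each such line thus passes within distance $C_2b$ of $E$, so $\#E\ge c(h/b)^{d-1}$. Therefore $\tau+h^{-\kappa}\ge c\Lambda^{-1}(\log h)^{2-2d}$. It remains to take for $h$ a sufficiently high power of $\Lambda$.
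\end{proof}

\begin{corollary}\label{cor:tau}
{\rm(i)} The surface tension is non-decreasing in $w$ and in $\lambda$, and is homogeneous of degree one in $w$. Moreover $\tau(w,\lambda)=\lambda^{1-1/d}\,\tau(w(\lambda^{-1/d}\,\cdot),1)$.

{\rm(ii)} Let $w\in\W(\Lambda)$, $h\ge\Lambda^{C_0}$ and $\lambda,\lambda'\in[\lambda_0,\lambda_1]$. If $|\lambda-\lambda'|\le h^{-d-1}$, then $|\tau(w,\lambda)-\tau(w,\lambda')|\le2h^{-\kappa}$.

{\rm(iii)} If $w_j\to w$ pointwise within one class $\W(\Lambda)$, then $\tau(w_j,\lambda)\to\tau(w,\lambda)$ for $\lambda\in[\lambda_0,\lambda_1]$.
\end{corollary}

\begin{proof}
Part (i) follows from the definition. In (ii), the two processes can be coupled to coincide in $Q_h$ with probability at least $1-1/h$. In (iii), the variables $\Xi_h$ converge almost surely for fixed $h$. In both cases we conclude by Proposition \ref{prop:cell}(ii).
\end{proof}

\section{Consistency of two-way and multiway balanced cuts}\label{sec:proof}

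Here we establish Theorem \ref{main}.

\subsection{Outline of the proof}
We first compare graph cuts with perimeters for an arbitrary sequence $w_n\in\W(\Lambda_n)$ with $\Lambda_n=n^{o(1)}$. We then insert the weights given by $\eta$. Finally we exclude small clusters and pass to the limit in \eqref{eq:graph}.

Let $\Omega=LD$, $P=LX_n$, $\ell=\lfloor L^{1/(2d+2)}\rfloor$ and $h=L^{1/2}\geq\ell^{d+1}$. We identify labelings of $P$ and of $X_n$, and write $\tau_n=\tau(w_n,\cdot)$. Both $\Theta$ and $\tau_n^{\pm1}$ are $n^{o(1)}$. By Corollary \ref{cor:tau}(ii), the factors $1\pm n^{-1/3}$ in the intensities of $P^\pm$ change $\tau_n$ by at most $n^{-c}$. Let $\rho_n^-(x)$ and $\rho_n^+(x)$ be the infimum and the supremum of $\rho$ on $D\cap B(x,L^{-1/3})$.

For a labeling $u$ of a regular $P$, define on $D$
\[ f(x)=\bar u(Lx)\min\{1,(\dist(Lx,E)-C_2b)_+\}. \]
By Lemma \ref{lem:coarse}(i), $f$ is locally Lipschitz. Since $L\|T_n-\mathrm{Id}\|_\infty\le b$ for large $n$, the same lemma gives
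\begin{equation}\label{eq:f}
\int_D|\nabla f|\le\frac{Cb^d\#E}{L^{d-1}},\quad
\|f-\bar u(L\,\cdot)\|_1\le\frac{Cb^d\#E}{n},\quad
\|u\circ T_n-\bar u(L\,\cdot)\|_1\le\frac{C(b^d\#E+\#O)}{n}.
\end{equation}

\subsection{Liminf inequality}

\begin{proposition}\label{prop:lower}
Almost surely, for large $n$, every labeling $u$ of $P$ admits a function $V\in W^{1,1}(D)$ with
\begin{align}
\int_D\tau_n(\rho_n^-)\,|\nabla V|\,dx&\le(1+n^{-c})\,L^{1-d}\cut_{w_n}(u),\label{eq:low1}\\
\|V-u\circ T_n\|_1&\le n^{-c}L^{1-d}\cut_{w_n}(u)+Cb^{d+1}\mathcal N_{m_n}(u)/n .\label{eq:low2}
\end{align}
\end{proposition}

\begin{proof}
By discretizing rigid motions, choose polynomially many tubes of width $\ell$ with the following property. Every box in $\Omega$ congruent to $[0,\ell]^{d-1}\times[0,t]$, with $4\ell\le t\le2h$, has its vertices within distance $C$ of the corresponding vertices of one of these tubes. In each chosen tube $\mathcal T\subset\Omega$, thin $P^-$ to constant intensity and apply Proposition \ref{prop:cell}(i). We find that w.o.p., in all these tubes, every separating labeling of $P\cap\mathcal T$ has cut at least
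\begin{equation}\label{eq:net}
(1-n^{-c})\,\tau_n\big(\textstyle\inf_{\mathcal T}\rho(\cdot/L)\big)\,\ell^{d-1}.
\end{equation}
Assume this, and assume that $P$ is regular.

Let $\Omega'=\{z:B(z,2h)\subset\Omega\}$. For $z\in\Omega'$ let $v(z)$ be the average of $\bar u$ over $B(z,h)$, and let $\lambda(z)$ be the infimum of $\rho(\cdot/L)$ over $B(z,2h)$. The function $v$ is Lipschitz. For almost every $z$ with $\nabla v(z)\ne0$, writing $e=\nabla v(z)/|\nabla v(z)|$, we have
\[ \omega_dh^d|\nabla v(z)|=\int_{\{y\in e^\perp:\,|y|<h\}}\big(\bar u(p_+)-\bar u(p_-)\big)\,dy,\qquad p_\pm=z+y\pm\sqrt{h^2-|y|^2}\,e . \]
Let $\Sigma=\{\dist(\cdot,E)\le3d\ell\}$. Let $G$ be the set of $y$ such that $p_\pm\notin\Sigma$, $\bar u(p_-)=0$ and $\bar u(p_+)=1$. Then
\begin{equation}\label{eq:grad}
\omega_dh^d|\nabla v(z)|\le\Hd(G)+\Hd(\Sigma\cap\partial B(z,h)).
\end{equation}

Fix an orthonormal basis of $e^\perp$, and let $y\in G$. The balls $B(p_\pm,2d\ell)$ miss $E$, and $\bar u$ is constant on each of them. In particular they are disjoint. Consider the box of width $\ell$ with axis $[p_-,p_+]$ and sides along the basis, and the chosen tube $\mathcal T$ that approximates it. The end cubes of $\mathcal T$ lie in the two balls. The backbone of $P\cap\mathcal T$ is part of the backbone of $P$, on which $u=\bar u$. Hence $u$ is separating in $\mathcal T$, and \eqref{eq:net} applies.

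The tube lies in $B(z,h+2d\ell)$. A given edge can belong to it only for $y$ in a cube of side $\ell+C$. Integration over $G$ thus gives
\[ (1-n^{-c})\,\tau_n(\lambda(z))\,\Hd(G)\le(1+C/\ell)^{d-1}\cut_{w_n}\big(u|_{B(z,h+2d\ell)}\big). \]
Insert this in \eqref{eq:grad} and integrate in $z$. By Fubini's theorem,
\begin{equation}\label{eq:v}
\int_{\Omega'}\tau_n(\lambda(z))|\nabla v|\,dz\le(1+n^{-c})\cut_{w_n}(u)+\frac dh\,\tau_n(\rho_+)\vol(\Sigma).
\end{equation}
Since $\vol(\Sigma)\le C\ell^d\Lambda_n\cut_{w_n}(u)$ and $h\ge\ell^{d+1}$, the last term is at most $n^{-c}\cut_{w_n}(u)$.

It remains to reach the boundary. As $D$ is Lipschitz, there is a smooth compactly supported vector field $\xi$ with $B(x+t\xi(x),2t)\subset D$ for all $x\in D$ and $0<t\leq t_0$. It is obtained by gluing the inward directions of the boundary charts with a partition of unity and multiplying by a large constant. Put $\mu=h/L$ and $V(x)=v(L(x+\mu\xi(x)))$. Then \eqref{eq:low1} follows from \eqref{eq:v} by a change of variables.

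Next, $V(x)$ is the average of $\bar u(L(x+\mu(\xi(x)+y)))$ over $|y|<1$. For $t\le\mu$, the maps $x\mapsto x+t(\xi(x)+y)$ send $D$ injectively into itself, with Jacobian at least $\frac12$. Hence
\[ \|V-\bar u(L\,\cdot)\|_1\le C\|f-\bar u(L\,\cdot)\|_1+C\mu\int_D|\nabla f| . \]
For large $n$ we have $m_n\ge r_0$, and so $r(x)\le m_n$ for all $x$. Now \eqref{eq:low2} follows from \eqref{eq:f} and from \eqref{eq:O} with $r=m_n$.
\end{proof}

\subsection{Limsup inequality}

\begin{proposition}\label{prop:upper}
Let $(A_i)$ be a polyhedral partition and let $c_1,\dots,c_R>0$. Let $D_n$ be the open $L^{-1/3}$-neighborhood of $D$. Almost surely there are partitions $(Y_i^n)$ of $X_n$, converging to $(A_i\cap D)$ in the $TL^1$ sense, such that for large $n$
\[ L^{1-d}\sum_ic_i\cut_{w_n}(\one_{Y_i^n})\le\sum_ic_i\int_{\partial A_i\cap D_n}\tau_n(\rho_n^+)\,d\Hd+n^{-c}. \]
\end{proposition}

\begin{proof}
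In this proof constants may depend on $(A_i)$ and $(c_i)$. Triangulate $S=\bigcup_i\partial A_i$, and let $S'$ be the union of the $(d-2)$-faces. Cover the hyperplane of each $(d-1)$-simplex of $LS$ by a grid of cubes of side $h$ that are bisected by it. Retain the cubes whose centers lie in the simplex, at distance at least $Ch$ from $LS'$. For large $C$, the retained cubes do not overlap and each meets only its own simplex.

In a retained cube $Q$ that meets $\Omega$, enlarge $P^+$ to a Poisson process of constant intensity $(1+n^{-1/3})\sup_{Q\cap\Omega}\rho(\cdot/L)$. Label $P\cap Q$ by the flat labeling of Proposition \ref{prop:cell}(ii), using the two classes adjacent to the simplex. W.o.p.\ this is possible in all these cubes. Label all other points according to $(LA_i)$. The edges contained in a retained cube then satisfy the stated bound.

The segment of every other cut edge meets the closed $h^{\delta/4}$-neighborhood of $LS$, because outside it the labels are those of $(LA_i)$. This neighborhood is covered by $Ch^{\delta/4}L^{d-1}$ unit cubes. All but $Ch^{\delta/4-1/2}L^{d-1}$ of them lie in a retained cube, at distance at least $h^{1/2}$ from its boundary. An edge that meets such a unit cube and leaves the retained cube has length at least $h^{1/2}$. By Lemma \ref{lem:edges}(i), the remaining cut edges have $\tilde w_n$-weight at most $\Theta h^{-\delta/4}L^{d-1}$.

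Finally, Lemma \ref{lem:edges}(ii) replaces $\tilde w_n$ by $w_n$. The resulting partition agrees with $(LA_i)$ at distance more than $h$ from $LS$, which gives the $TL^1$ convergence.
\end{proof}

\subsection{Identification of the limit}
Under (K4), choose $\delta\in(0,1)$ with $d+1+\delta<\alpha$. Then
\begin{equation}\label{eq:tail}
t^{d+1+\delta}\eta(t)\ \text{ is non-increasing for large }t .
\end{equation}
This also holds, for any $\delta$, if $\eta$ has compact support. In both cases $\eta(\cdot/s)$ satisfies the last condition of \eqref{eq:W} with $\Lambda=C(1+s)^{d+2}$. Under (K4), Proposition \ref{prop:cell} and Corollary \ref{cor:tau} therefore show that $\varphi$ is well defined, positive and continuous, and that
\begin{equation}\label{eq:scale}
\tau(\eta(\cdot/s),\lambda)=s^{1-d}\varphi(\lambda s^d).
\end{equation}

\begin{lemma}\label{lem:dense}
If $\eta$ satisfies {\rm(K4)} or has compact support, then $\tau(\eta(\cdot/s),\lambda)\sim\frac12\sigma_\eta\lambda^2s^{d+1}$ as $s\to\infty$.
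\end{lemma}

\begin{proof}
By scaling we may take $\lambda=1$. The labeling $\one_{\{x_d>0\}}$ shows that $\E\,\Xi_h\le\frac12\sigma_\eta s^{d+1}$, and Fatou's lemma gives the upper bound.

For the lower bound, consider the Cheeger cut for uniform data on $(0,1)^d$, with any choice of $s_n\in[\log n,\log(n+1)]$. Let $\mathcal C>0$ be the continuum minimum for $\Psi=1$. Propositions \ref{prop:poly} and \ref{prop:upper} give $\mathcal C_n\le(1+o(1))\tau(\eta(\cdot/s_n),1)L^{d-1}\mathcal C$. Since $k_n\gg\log n$, we also know from \cite[Theorem 2.1]{MP} that $\mathcal C_n\sim\frac12\sigma_\eta s_n^{d+1}L^{d-1}\mathcal C$. As the $s_n$ are arbitrary in intervals that cover a half-line, the lemma follows.
\end{proof}

We now turn to the setting of Theorem \ref{main}. For the bandwidths $\max(\veps_n,L^{-1}\log n)$, the conclusions in cases (a) and (d) are those of \cite{GSBLB}; Lemma \ref{lem:dense} matches the normalizations in case (d). For the bandwidth $L^{-1}\log n$ we have $\gamma_n\to0$. So it suffices to treat $\min(\veps_n,L^{-1}\log n)$, and we assume $s_n\le\log n$. We also assume that \eqref{eq:cond} has positive probability, since otherwise there is nothing to prove.

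Write $\Psi=\psi(\rho)$, where $\psi$ is the positive, continuous, non-decreasing function on $[\rho_-,\rho_+]$ specified in the theorem.

\begin{lemma}\label{lem:LU}
In each of the cases {\rm(a)--(d)} the following hold.
\begin{itemize}
\item[(L)] Almost surely on the event \eqref{eq:cond}, for every $\epsilon>0$ and all large $n$, each $Y\subset X_n$ admits $V\in W^{1,1}(D)$ with
\[ \int_D\psi(\rho_n^-)|\nabla V|\le(1+\epsilon)\frac{\cut(Y)}{a_n},\qquad\|V-\one_Y\circ T_n\|_1\le\epsilon\,\frac{\cut(Y)}{a_n}. \]
\item[(U)] For each polyhedral partition $(A_i)$ and all $c_i>0$, almost surely there are partitions $(Y_i^n)$ converging to $(A_i\cap D)$ with
\[ \limsup_{n\to\infty}\sum_ic_i\frac{\cut(Y_i^n)}{a_n}\le\sum_ic_i\Big(\per_\Psi(A_i)+\psi(\rho_+)\Hd(\partial A_i\cap\partial D)\Big). \]
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Cases (b), (c), (d).} Put $w_n(r)=\eta(r/s_n)/\eta(1/s_n)$. Then $\cut(Y)=\eta(1/s_n)\cut_{w_n}(\one_Y)$, $w_n(1)=1$ and $w_n(m_n)=n^{-\gamma_n}$. When $m_n>1$, the concavity in (K4) yields
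\begin{equation}\label{eq:concave}
|\log w_n(r)|\le\frac{|\log r|}{\log m_n}\,\gamma_n\log n,\qquad0<r\le m_n .
\end{equation}
Evaluate this at one outcome for which \eqref{eq:cond} holds and $m_n\to\infty$. It shows that the deterministic numbers $w_n(r_1)$ and $1/w_n(r_0)$ are $n^{o(1)}$. Together with \eqref{eq:tail}, this gives $w_n\in\W(\Lambda_n)$ with $\Lambda_n=n^{o(1)}$.

We claim that
\begin{equation}\label{eq:psi}
\eta(1/s_n)L^{d-1}\tau_n(\lambda)/a_n\to\psi(\lambda),\qquad\lambda\in[\rho_-,\rho_+].
\end{equation}
By \eqref{eq:scale}, the left side equals $\veps_n^{1-d}\varphi(k_n\lambda)/a_n$, which settles (b) and (d). In case (c) we have $w_n(r)\to r^{-\alpha}$ for every $r>0$, and $\Lambda_n$ can be taken constant. Corollary \ref{cor:tau} then gives
\[ \tau_n(\lambda)\to\tau(r^{-\alpha},\lambda)=\lambda^{(d-1+\alpha)/d}\,\tau(r^{-\alpha},1), \]
which is \eqref{eq:psi}. The convergence is uniform, because the functions are monotone and the limit is continuous.

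Now (U) follows from Proposition \ref{prop:upper} and dominated convergence. The first inequality of (L) follows from \eqref{eq:low1}. Since $a_n=\eta(1/s_n)\,n^{1-1/d+o(1)}$, we also have
\begin{equation}\label{eq:key}
\frac{\mathcal N_{m_n}(\one_Y)}{n}\le\frac{\cut(Y)}{n\,\eta(M_n/\veps_n)}=n^{\gamma_n-1/d+o(1)}\,\frac{\cut(Y)}{a_n}.
\end{equation}
With \eqref{eq:cond} and \eqref{eq:low2}, this gives the second inequality of (L).

\textbf{Case (a).} For (L), let $\eta_j=\eta\one_{[0,j]}$ and apply Proposition \ref{prop:lower} to $w_n=\eta_j(\cdot/s_n)$. We have $\cut_{w_n}(\one_Y)\le\cut(Y)$. By Lemma \ref{lem:dense}, $L^{d-1}\tau_n(\lambda)/a_n\to\lambda^2\sigma_{\eta_j}/\sigma_\eta$. Estimate \eqref{eq:key} still holds for the original kernel. So (L) follows on taking $j$ large.

For (U), take $Y_i^n=A_i\cap X_n$. Delete from $P^+$ the points of the unit cubes that contain more than $b$ points. Let $Z$ be the cut that $LA_i$ induces on the remaining points, with weights $\eta(\cdot/s_n)$. Then $\cut(Y_i^n)\le Z$ w.o.p. The count in Lemma \ref{lem:edges}(i), with (K2) and (K3), shows that changing the points in a unit cube $q$ changes $Z$ by at most a deterministic amount $c_q$, where
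\[ c_q\le Cb^2s_n^{d+1},\qquad\sum_qc_q\le Cb^2s_n^{d+1}L^{d-1}. \]
As $s_n\le\log n$, the bounded differences inequality gives $Z\le\E Z+L^{3(d-1)/4}$ w.o.p. Finally,
\[ \E Z\le(1+o(1))\,n^2\int_{D\cap A_i}\int_{D\setminus A_i}\eta\Big(\frac{|x-y|}{\veps_n}\Big)d\nu(y)\,d\nu(x)=\big(\per_{\rho^2}(A_i)+o(1)\big)a_n . \]
The last equality is the convergence of the nonlocal perimeter of a fixed set, \cite[Remark 4.3]{GS16}; see also \cite[Lemma 3.3(ii)]{MP}.
\end{proof}

\subsection{Compactness}

\begin{lemma}\label{lem:compact}
Fix an outcome for which {\rm(L)} holds. Suppose that, along a subsequence, nonempty sets $Y_n\subset X_n$ satisfy $\cut(Y_n)\le Ka_n|Y_n|$ for a constant $K$. Then $|Y_n|$ is bounded away from zero. A further subsequence converges in the $TL^1$ sense to a set $A$, and along it $\per_\Psi(A)\le\liminf\cut(Y_n)/a_n$.
\end{lemma}

\begin{proof}
Take $V_n$ from (L), with $\epsilon$ tending to zero slowly. Then
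\[ \int_D|\nabla V_n|\le CK|Y_n|,\qquad\|V_n-\one_{Y_n}\circ T_n\|_1=o(|Y_n|). \]
If $|Y_n|\le\frac12$ and $n$ is large, the sets $\{V_n>\frac34\}$ and $\{V_n<\frac14\}$ both have volume at least $|Y_n|/(2\rho_+)$. The Sobolev--Poincar\'e inequality on $D$ gives $|Y_n|^{1-1/d}\le CK|Y_n|$. This is the first assertion.

The functions $V_n$ are bounded in $W^{1,1}(D)$, so a subsequence converges in $L^1(D)$. Its limit is also the limit of $\one_{Y_n}\circ T_n$, and hence is an indicator $\one_A$. Since $\psi(\rho_n^-)\to\Psi$ locally uniformly in $D$, the last assertion follows from the lower semicontinuity of the weighted total variation.
\end{proof}

\subsection{Conclusion of the proof of Theorem \ref{main}}
Take a minimizing sequence for \eqref{eq:cont} and approximate its terms by Proposition \ref{prop:poly}. Apply (U) to these countably many polyhedral partitions, with $c_i=1$ for two-way cuts and $c_i=1/\nu(A_i)$ for multiway cuts. Since the balance terms converge, we get $\limsup\mathcal C_n/a_n\le\mathcal C$.

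We have $\bal(t)\le2\min(t,1-t)$. So in each of the problems \eqref{eq:graph}, every class $Y$ of an optimal partition satisfies $\cut(Y)\le2\,\mathcal C_n|Y|$, and Lemma \ref{lem:compact} applies to all the classes. Every subsequence thus has a further subsequence that converges to a partition of $D$ into sets of positive measure. The continuum energy of this partition is at most $\liminf\mathcal C_n/a_n\le\mathcal C$, the lower limit being taken along that subsequence. Hence the partition is optimal and $\mathcal C_n/a_n\to\mathcal C$ along the subsequence. As the first subsequence was arbitrary, the theorem follows. \qed

\section{Optimality of the assumptions}\label{sec:sharp}

We keep the notation of Section \ref{sec:proof}, with $w_n(r)=\eta(r/s_n)/\eta(1/s_n)$. Note that \eqref{eq:O}, \eqref{eq:f} and \eqref{eq:concave} do not require a bound on $\Lambda_n$.

\begin{proof}[Proof of Theorem \ref{fail}]
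On the given event $\eta(m_n/s_n)\to0$, and so $m_n/s_n\to\infty$. The edges shorter than $m_n$ do not connect $P$. Let $Y$ be a smallest component of the graph that they form. By \eqref{eq:tail} and (R1), $\cut_{w_n}(\one_Y)\le b^Cw_n(m_n)\#Y$. An optimal labeling $u=\one_{Y_n}$ therefore satisfies
\[ \cut_{w_n}(u)\le\frac{\cut_{w_n}(\one_Y)}{\bal(|Y|)}\le b^Cn^{1-\gamma_n}. \]
Take $r=\log\log n$. By Lemma \ref{lem:m}, $\log r/\log m_n\to0$. So \eqref{eq:concave} gives
\begin{equation}\label{eq:few}
\mathcal N_r(u)\le b^Cn^{1-(1-o(1))\gamma_n}\le n^{-c}L^{d-1}
\end{equation}
for large $n$, where $c>0$ may depend on the outcome.

Next we show that $\#\{x:r(x)>r\}=o(n)$ almost surely. Tile space by cubes of side $r/(2\sqrt d)$. If $r(x)>r$, then $x$ is within distance $2b$ of $\partial\Omega$ or of an empty tile contained in $\Omega$. The number of such tiles has mean at most $Cne^{-cr^d}$. Moving one sample point changes it by at most one, so w.o.p.\ it exceeds its mean by at most $n^{2/3}$. By (R1), and because $d\ge2$,
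\[ \#\{x:r(x)>r\}\le Cb^{d+1}\big(ne^{-cr^d}+n^{2/3}+L^{d-1}\big)=o(n). \]

Now \eqref{eq:O} and \eqref{eq:few} give $\#O=o(n)$, and also $\#E\le2n^{-c}L^{d-1}$. By \eqref{eq:f} and the Poincar\'e inequality, the $L^1$ distance from $u\circ T_n$ to the constants tends to zero. As $u$ takes only the values $0$ and $1$, this proves the theorem.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:nonunif}]
We first show that
\begin{equation}\label{eq:ratio}
\tau_n(\lambda)/\tau_n(\lambda')\to0\qquad\text{for }\rho_-\le\lambda<\lambda'\le\rho_+ .
\end{equation}
Up to a constant factor, $w_n$ equals $w(r)=e^{-\beta r^p}$ with $\beta=s_n^{-p}\to\infty$. By scaling, $\tau(w,\lambda')\ge\tau(w^\vartheta,\lambda)$, where $\vartheta=(\lambda/\lambda')^{p/d}<1$. Both $w$ and $w^\vartheta$ belong to $\W(e^{C\beta})$. Take a cube of side $h=e^{C'\beta}$, with $C'$ so large that the errors in Proposition \ref{prop:cell}(ii) are at most half of either surface tension at intensity $\lambda$. We may also assume regularity in this cube, with $b\le C\beta^2$.

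Start from the flat labeling for $w^\vartheta$. The edges leaving an $r_1$-component have total $w^\vartheta$-weight at most $Cb^{d+2}w^\vartheta(r_1)$. For large $\beta$ this is less than $w^\vartheta(r_1/2)$. As in Lemma \ref{lem:edges}(ii), we can therefore remove all cut edges of length at most $r_1/2$ without increasing the cut. On the remaining cut edges $w\le w(r_1/2)^{1-\vartheta}w^\vartheta$. Hence
\[ \tau(w,\lambda)\le4\,w(r_1/2)^{1-\vartheta}\,\tau(w^\vartheta,\lambda), \]
and \eqref{eq:ratio} follows.

As in Lemma \ref{lem:LU}, we may assume $\Lambda_n=n^{o(1)}$. Let $G$ be a smooth connected open set compactly contained in $\{\rho>\rho_-\}$, and choose $\rho_-<\lambda<\lambda'<\inf_G\rho$. Apply Proposition \ref{prop:upper} to a small closed cube in $\{\rho<\lambda\}$ and its complement. It shows that optimal cuts satisfy $\cut_{w_n}(\one_{Y_n})\le C\tau_n(\lambda)L^{d-1}$.

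Let $V_n$ be given by Proposition \ref{prop:lower}. By \eqref{eq:low1} and \eqref{eq:ratio}, $\int_G|\nabla V_n|\to0$. Since $\mathcal N_{m_n}(\one_{Y_n})\le n^{\gamma_n}\cut_{w_n}(\one_{Y_n})$, conditions \eqref{eq:low2} and \eqref{eq:cond} give $\|V_n-\one_{Y_n}\circ T_n\|_1\to0$. The Poincar\'e inequality on $G$ now yields
\[ \limsup_{n\to\infty}\min(|Y_n|,|Y_n^c|)\le\nu(D\setminus G). \]
Finally, let $G$ increase to $\{\rho>\rho_-\}$ along a sequence.
\end{proof}

\end{document}
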